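\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\ms}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}
\title{Unordered Codewords Reduce the Storage of Capacity-Achieving PIR\\ with Two Messages and Two Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study single-round, zero-error private information retrieval (PIR) with two messages and two databases, in the limit of long messages. At the minimum retrieval rate, linear codes need a storage rate of $1.5$, and the non-linear code of Tian, Sun and Chen needs about $1.4387$. We show that $1.4056$ suffices. This follows from a new inner bound in which the two source variables may be correlated, although the messages are independent. Each message is represented by an unordered collection of sequences, and the encoder creates the correlation by choosing how to pair the two collections. With a second choice of distribution and space-sharing, the bound improves on the explicit tradeoff of Tian, Sun and Chen at every retrieval rate in $[3/4,1)$. The optimal storage rate at the minimum retrieval rate remains open; it is known to be at least $4/3$.
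\end{abstract}

\section{Introduction}

A private information retrieval (PIR) system lets a user download one of $K$ messages from $N$ databases while hiding from each database which message is wanted \cite{chor}. Sun and Jafar \cite{SJcap} determined the minimum download for long messages when storage is unlimited. The minimum is also known for MDS-coded storage \cite{BU} and for uncoded storage \cite{AKT}. For unrestricted storage codes only bounds are available \cite{Tian,GZT}, even in the smallest case $N=K=2$, which is our subject.

In this case the download per database is at least $3/4$ of a message. Sun and Jafar \cite{SJmulti} proved that a single-round, zero-error linear code meeting this limit must store $1.5$ messages per database on average, and they did better with a non-linear multiround code. Tian, Sun and Chen \cite{TSC} showed that one round is enough to beat linear codes. Their main theorem is an inner bound based on multiple description coding, and it gives the storage rate
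\[
\bar\alpha_0=\tfrac14+\tfrac34\log_2 3\approx 1.4387
\]
at the minimum download. To our knowledge this is still the best published value for single-round codes. The lower bound $4/3$ is due to Tian \cite{Tian}.

The work \cite{TSC} is the closest to ours, and we keep its queries and its use of binning. There, the messages are read as outputs of two independent uniform sources $V_1$ and $V_2$. We prove an inner bound in which $V_1$ and $V_2$ may be correlated. It has a new parameter $\rho$, which must be at least $I(V_1;V_2)$ and at most the mutual information between any two answer variables that are used together. Subject to this condition, the same amount $\rho$ is subtracted from the message rate, the total download rate, and the rate of storing a database's answers jointly (Theorem \ref{thm:main}).

For two correlated bits, the bound gives a storage rate below $1.4056$ at retrieval rate $3/4$ (Corollary \ref{cor:cap}). The saving over linear codes grows from $0.0613$ to $0.0944$, and about $31\%$ of the gap between $\bar\alpha_0$ and $4/3$ is closed. With one further point and space-sharing, we improve on the explicit tradeoff curve of \cite{TSC} at every retrieval rate in $[3/4,1)$ (Corollary \ref{cor:compare}). As in \cite{TSC}, rates are asymptotic in the message length and computation is unrestricted. We prove no new outer bound.

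Several ingredients come from elsewhere. The correlated binary distribution belongs to the four-atom family studied by Dougherty, Freiling and Zeger \cite{DFZ} for its violation of Ingleton's inequality. The rate saved by discarding order was studied by Varshney and Goyal \cite{VG}. Recovering the pairing of two shuffled correlated lists is the database alignment problem \cite{CMK,SGE}, and Lemma \ref{lem:align} is a counting form of the typicality argument in \cite{SGE}. Subtracting a constant from joint entropies is analogous to Dilworth truncation in matroid theory \cite{Dilworth}. The passage to zero error uses the fact that one encoder sees both messages, as in the results on co-located sources in \cite{CG,LE}.

\section{Preliminaries}

Logarithms are to base $2$, $h(\cdot)$ is the binary entropy function, and $x^+=\max(x,0)$.

\subsection{Problem Definition}

We use the model of \cite{TSC}. The messages $W_1,W_2$ are independent and uniform on $\{0,1\}^L$. Database $d\in\{1,2\}$ stores a fixed-length bit string $S_d$, which is a function of $(W_1,W_2)$. A user who wants $W_k$ draws queries $(Q_1^{[k]},Q_2^{[k]})$ independently of the messages. Database $d$ returns a bit string $A_d^{[k]}$, which is a function of $Q_d^{[k]}$ and $S_d$ and whose length depends only on the query. A \emph{PIR code} must meet two requirements.
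\begin{itemize}
\item Correctness: $W_k$ is always recovered from $k$, the queries and the answers.
\item Privacy: for each $d$, the distribution of $(Q_d^{[k]},A_d^{[k]},S_d)$ does not depend on $k$.
\end{itemize}

\begin{defn}
The region $\cR$ consists of the pairs $(\bar\alpha,\bar\beta)$ with the following property. For every $\epsilon>0$ and all large $L$, some PIR code stores at most $2L(\bar\alpha+\epsilon)$ bits in total and has expected total download at most $2L(\bar\beta+\epsilon)$ bits.
\end{defn}

We call $\bar\alpha$ the storage rate and $\bar\beta$ the retrieval rate. Space-sharing shows that $\cR$ is convex. Storing one message in each database and downloading both gives $(1,1)\in\cR$.

\subsection{Some Relevant Known Results}

Every pair in $\cR$ satisfies $\bar\beta\ge 3/4$ \cite{SJcap}, as well as $\bar\alpha+\bar\beta\ge2$ and $3\bar\alpha+8\bar\beta\ge10$ \cite{Tian}. The explicit achievable pairs of \cite[Corollary 2]{TSC}, rewritten with the grouping rule for entropy, are
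\begin{equation}\label{eq:old}
\begin{aligned}
\bar\alpha_{\rm TSC}(u)&=\bar\alpha_0+\tfrac14h(u)+\tfrac12h(u/2)-\tfrac34h(2u/3)-\tfrac u4,\\
\bar\beta_{\rm TSC}(u)&=\tfrac34+\tfrac14h(u/2)-\tfrac18h(u),
\end{aligned}
\qquad u\in[0,1].
\end{equation}
This curve runs from $(\bar\alpha_0,3/4)$ to $(1,1)$.

We take the following queries from \cite{SJmulti,TSC}. Database 1 receives $i\in\{1,2\}$ and database 2 receives $j\in\{1,2\}$, where
\begin{equation}\label{eq:queries}
(i,j)\text{ is uniform on }
\begin{cases}
\{(1,1),(2,2)\}&\text{if $W_1$ is wanted},\\
\{(1,2),(2,1)\}&\text{if $W_2$ is wanted}.
\end{cases}
\end{equation}
In both cases each database sees a uniform query that is independent of its contents. Every code with these queries is therefore private.

\subsection{Multisets of Typical Sequences}\label{sec:multisets}

Consider finitely many random variables whose joint distribution $P$ has finite support $\Omega$, and view them as functions on $\Omega$. For each $\ell$, choose a type class $T\subseteq\Omega^\ell$ such that the types converge to $P$ as $\ell\to\infty$.

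For a variable or tuple of variables $Z$, let $T_Z$ be the image of $T$ when $Z$ is applied to each coordinate. This is again a type class, so the standard estimate \cite{CK} gives
\begin{equation}\label{eq:types}
\log|T_Z|=\ell H(Z)+o(\ell).
\end{equation}
Coordinate permutations act transitively on each type class. Hence a uniform element of $T$ maps to a uniform element of $T_Z$. For the same reason, each sequence in $T_Z$ is the first component of exactly $|T_{ZZ'}|/|T_Z|$ pairs in $T_{ZZ'}$.

Fix $\rho\ge0$ and put
\[
m=\lceil 2^{\ell\rho}\rceil,\qquad n=m\ell .
\]
All asymptotic notation refers to $\ell\to\infty$. Note that $m=o(n)$ and $m\log m=n\rho+o(n)$.

A \emph{batch} is a list $(\omega_1,\dots,\omega_m)\in T^m$, and a \emph{random batch} is uniform on $T^m$. For a batch, $\ms Z$ denotes the multiset $\{Z(\omega_1),\dots,Z(\omega_m)\}$. It belongs to $\cM_Z$, the set of multisets of size $m$ with elements in $T_Z$. Thus $\ms{Z,Z'}$ is a multiset of pairs, whereas $(\ms Z,\ms{Z'})$ does not record the pairing.

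\begin{lemma}\label{lem:count}
If $H(Z)\ge\rho$, then $\log|\cM_Z|=n(H(Z)-\rho)+o(n)$. For a random batch, each value of $\ms Z$ has probability at most $(m/|T_Z|)^m$.
\end{lemma}

\begin{proof}
A multiset has at most $m!\le m^m$ orderings. This proves the second claim and the first inequality in
\[
\Big(\frac{|T_Z|}{m}\Big)^m\le|\cM_Z|=\binom{|T_Z|+m-1}{m}\le e^m\Big(1+\frac{|T_Z|}{m}\Big)^m .
\]
The first claim now follows from \eqref{eq:types}.
\end{proof}

For $z\in\cM_Z$ and $z'\in\cM_{Z'}$, an \emph{alignment} of $z$ and $z'$ is an element of $\cM_{ZZ'}$ whose first components form $z$ and whose second components form $z'$. Let $\cA(z,z')$ be the set of alignments. We call $z$ and $z'$ \emph{compatible} if this set is not empty.

\begin{lemma}\label{lem:align}
\begin{enumerate}
\item[(a)] Each $z\in\cM_Z$ is compatible with at most $2^{nH(Z'|Z)+o(n)}$ elements of $\cM_{Z'}$.
\item[(b)] There are numbers $\Lambda_{ZZ'}$, depending on $\ell$, with
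\[
\log\Lambda_{ZZ'}=n\big(\rho-I(Z;Z')\big)^++o(n),
\]
such that a random batch satisfies $|\cA(\ms Z,\ms{Z'})|\le\Lambda_{ZZ'}$ with probability at least $19/20$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the elements of $z$ in a fixed order. Every compatible $z'$ is obtained by choosing, for each element, a partner with which it forms a pair in $T_{ZZ'}$. There are $(|T_{ZZ'}|/|T_Z|)^m$ such choices, and \eqref{eq:types} gives the bound.

(b) Let $N_r$ be the number of indices $s$ with $(Z(\omega_r),Z'(\omega_s))\in T_{ZZ'}$. Any alignment can be listed so that its $r$th pair has first component $Z(\omega_r)$, and the second component then has at most $N_r$ possible values. By the inequality of arithmetic and geometric means,
\[
|\cA(\ms Z,\ms{Z'})|\le\prod_{r=1}^mN_r\le\Big(\frac1m\sum_{r=1}^mN_r\Big)^m .
\]
For $s\ne r$, the sequences $Z(\omega_r)$ and $Z'(\omega_s)$ are independent and uniform. Hence $\mathbb E N_r\le1+m\delta$, where
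\[
\delta=\frac{|T_{ZZ'}|}{|T_Z||T_{Z'}|}=2^{-\ell I(Z;Z')+o(\ell)} .
\]
By Markov's inequality, the average of the $N_r$ exceeds $20(1+m\delta)$ with probability at most $1/20$. Take $\Lambda_{ZZ'}=(20(1+m\delta))^m$. Its logarithm is as claimed, because $m\delta=2^{\ell(\rho-I(Z;Z'))+o(\ell)}$.
\end{proof}

\section{A Special Case: Correlated Bits at the Minimum Retrieval Rate}\label{sec:special}

This section explains the scheme for binary sources. The entropy formulas are exact. The description of the code is informal, and the proof is in Section \ref{sec:main}.

Let $0<p<1/2$ and $q=1/2-p$. Let $(V_1,V_2)$ take each of the values $(0,0),(1,1)$ with probability $p$, and each of the values $(0,1),(1,0)$ with probability $q$. As in \cite{SJmulti,TSC}, where $p=1/4$, define
\begin{equation}\label{eq:binary}
X_1=V_1V_2,\quad X_2=(1-V_1)(1-V_2),\quad Y_1=V_1(1-V_2),\quad Y_2=(1-V_1)V_2 .
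\end{equation}
Then
\begin{equation}\label{eq:bindec}
V_1=X_1+Y_1=1-X_2-Y_2,\qquad V_2=X_1+Y_2=1-X_2-Y_1,
\end{equation}
and for all $i,j,k\in\{1,2\}$,
\begin{equation}\label{eq:ent}
\begin{gathered}
H(V_k)=1,\qquad I(V_1;V_2)=1-h(2q),\qquad H(X_i)=h(p),\qquad H(Y_j)=h(q),\\
H(X_i,Y_j)=1+\tfrac12h(2q),\qquad H(X_1,X_2)=h(2q)+2p .
\end{gathered}
\end{equation}

Database 1 saves space because $X_1$ and $X_2$ are dependent, and raising $p$ above $1/4$ strengthens this dependence. It also makes $\rho=I(V_1;V_2)$ positive, so the two source sequences can no longer serve as independent messages. The usual remedy is to let each message index a random bin and to choose a jointly typical pair from the two bins \cite{Marton}. This gives messages of rate $1-\rho/2$ and a download of rate $H(X_i,Y_j)=3/2-\rho/2$. Their ratio exceeds $3/2$, so the retrieval rate is no longer minimal.

We instead let each message be a multiset of about $2^{\ell\rho}$ sequences of length $\ell$. A sequence in one multiset is jointly typical with a given sequence in the other with probability about $2^{-\ell\rho}$. The multisets are thus just large enough to be paired into a batch. The code then works as follows.
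\begin{itemize}
\item Database 1 stores $\ms{X_1,X_2}$ and answers query $i$ with $\ms{X_i}$.
\item Database 2 stores bin indices of $\ms{Y_1}$ and $\ms{Y_2}$, each at rate $H(Y_j|X_i)$, and returns the requested one.
\item The user recovers $\ms{X_i}$ and $\ms{Y_j}$, aligns them, and applies \eqref{eq:bindec} to each pair. The alignment has negligible ambiguity if $I(X_i;Y_j)\ge\rho$.
\end{itemize}
Discarding the order saves $\rho$ bits per letter for every multiset. The message rate is now $1-\rho=h(2q)$, and the download rate is $H(X_i,Y_j)-\rho=\frac32h(2q)$. Their ratio is exactly $3/2$. The storage rate is
\[
\frac{H(X_1,X_2)-\rho+2H(Y_j|X_i)}{2h(2q)}=\frac32-\frac{2h(p)-2p-1}{2h(2q)} .
\]
This equals $\bar\alpha_0$ at $p=1/4$. At $p=11/32$ the condition $I(X_i;Y_j)\ge\rho$ still holds, and the storage rate is below $1.4056$.

\section{Main Result}\label{sec:main}

\subsection{A General Inner Bound}

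Let $\cR_{in}$ be the set of pairs $(\bar\alpha,\bar\beta)$ for which there are jointly distributed random variables $(V_1,V_2,X_1,X_2,Y_1,Y_2)$ on finite alphabets, a number $\rho$, and rates $\beta_1^{(1)},\beta_1^{(2)},\beta_2^{(1)},\beta_2^{(2)}$ that satisfy the following conditions.
\begin{enumerate}
\item For some functions $f_{i,j}$, with probability one,
\begin{equation}\label{eq:dec}
V_1=f_{1,1}(X_1,Y_1)=f_{2,2}(X_2,Y_2),\qquad V_2=f_{1,2}(X_1,Y_2)=f_{2,1}(X_2,Y_1).
\end{equation}
\item The message rate $\lambda=\min\{H(V_1),H(V_2)\}-\rho$ is positive, and
\begin{equation}\label{eq:rho}
I(V_1;V_2)\le\rho\le I(X_i;Y_j)\qquad\text{for all }i,j\in\{1,2\}.
\end{equation}
\item For all $i,j\in\{1,2\}$,
\begin{equation}\label{eq:sw}
\beta_1^{(i)}\ge H(X_i|Y_j),\qquad\beta_2^{(j)}\ge H(Y_j|X_i),\qquad\beta_1^{(i)}+\beta_2^{(j)}\ge H(X_i,Y_j)-\rho .
\end{equation}
\item With
\begin{equation}\label{eq:store}
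\begin{aligned}
\alpha_1&=\min\{H(X_1,X_2)-\rho,\ \beta_1^{(1)}+\beta_1^{(2)}\},\\
\alpha_2&=\min\{H(Y_1,Y_2)-\rho,\ \beta_2^{(1)}+\beta_2^{(2)}\},
\end{aligned}
\end{equation}
the normalized rates satisfy
\begin{equation}\label{eq:norm}
2\lambda\bar\alpha\ge\alpha_1+\alpha_2,\qquad 4\lambda\bar\beta\ge\beta_1^{(1)}+\beta_1^{(2)}+\beta_2^{(1)}+\beta_2^{(2)} .
\end{equation}
\end{enumerate}

\begin{thm}\label{thm:main}
For single-round, zero-error PIR with two messages and two databases, $\cR_{in}\subseteq\cR$.
\end{thm}

When $\rho=0$, the sources are independent and a batch is a single sequence, so the scheme is a Slepian--Wolf scheme \cite{SW} of the kind used in \cite{TSC}. The new codes are those with $\rho>0$.

We first build a code that serves only some pairs of messages. Given finite message sets $\cM_1,\cM_2$ and a subset $\cG\subseteq\cM_1\times\cM_2$, a \emph{partial code on $\cG$} is a code with the queries \eqref{eq:queries} whose storage functions are defined only on $\cG$. It must decode correctly for every pair in $\cG$ and all four query pairs.

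\begin{thm}\label{thm:partial}
Let $(\bar\alpha,\bar\beta)\in\cR_{in}$, with variables and parameters as above, and let $\eta>0$. In the notation of Section \ref{sec:multisets}, for all large $\ell$ there is a partial code on a set $\cG\subseteq\cM_{V_1}\times\cM_{V_2}$ with
\begin{equation}\label{eq:dense}
|\cG|\ge2^{-o(n)}|\cM_{V_1}||\cM_{V_2}| .
\end{equation}
Its total storage is at most $n(2\lambda\bar\alpha+4\eta)+o(n)$ bits, and its expected total download is at most $n(2\lambda\bar\beta+2\eta)+o(n)$ bits.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:partial}]
By condition 2, each of the six variables has entropy at least $\rho$. Lemma \ref{lem:count} therefore applies to every nonempty tuple of them.

\medskip\noindent\textit{Binning.}
For each $i$, give every element of $\cM_{X_i}$ a uniformly random bin index of $\lceil n(\beta_1^{(i)}+\eta)\rceil$ bits. For each $j$, give every element of $\cM_{Y_j}$ a uniformly random bin index of $\lceil n(\beta_2^{(j)}+\eta)\rceil$ bits. All these choices are independent.

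Fix a batch and a query pair $(i,j)$, and write $(x,y)=(\ms{X_i},\ms{Y_j})$. A \emph{rival} is a compatible pair $(x',y')\ne(x,y)$ in $\cM_{X_i}\times\cM_{Y_j}$ that has the same two bin indices as $(x,y)$. The candidates are of three kinds.
\begin{itemize}
\item Those with $x'\ne x$ and $y'=y$ number at most $2^{nH(X_i|Y_j)+o(n)}$, by Lemma \ref{lem:align}(a). Each is a rival with probability at most $2^{-n(\beta_1^{(i)}+\eta)}$.
\item Those with $x'=x$ and $y'\ne y$ number at most $2^{nH(Y_j|X_i)+o(n)}$. Each is a rival with probability at most $2^{-n(\beta_2^{(j)}+\eta)}$.
\item Those with $x'\ne x$ and $y'\ne y$ number at most $|\cM_{X_iY_j}|=2^{n(H(X_i,Y_j)-\rho)+o(n)}$. Each is a rival with probability at most $2^{-n(\beta_1^{(i)}+\beta_2^{(j)}+2\eta)}$.
\end{itemize}
By \eqref{eq:sw}, a rival exists with probability at most $2^{-n\eta+o(n)}$, uniformly over the batch.

Call a batch \emph{good} if it has no rival for any $(i,j)$, and if $|\cA(\ms Z,\ms{Z'})|\le\Lambda_{ZZ'}$ holds for $(Z,Z')=(V_1,V_2)$ and for the four pairs $(Z,Z')=(X_i,Y_j)$. By Lemma \ref{lem:align}(b), a random batch with independent random bins fails to be good with probability at most $5/20+o(1)$. For large $\ell$ we can thus fix the bins so that at least half of all batches are good.

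\medskip\noindent\textit{The set of message pairs.}
Let $\cG$ be the set of values taken by $(\ms{V_1},\ms{V_2})$ on good batches. A pair in $\cG$ has at most $\Lambda_{V_1V_2}$ alignments. By Lemma \ref{lem:count}, a random batch produces it with probability at most $\Lambda_{V_1V_2}(m/|T_{V_1V_2}|)^m$. The pairs in $\cG$ have total probability at least $1/2$. Since $\rho\ge I(V_1;V_2)$, it follows that
\begin{align*}
\log|\cG|&\ge m\log|T_{V_1V_2}|-m\log m-\log\Lambda_{V_1V_2}-1\\
&=nH(V_1,V_2)-n\rho-n\big(\rho-I(V_1;V_2)\big)+o(n)\\
&=n(H(V_1)-\rho)+n(H(V_2)-\rho)+o(n).
\end{align*}
Together with Lemma \ref{lem:count}, this proves \eqref{eq:dense}. For each pair in $\cG$, fix one good batch that produces it. The multisets below refer to that batch.

\medskip\noindent\textit{Storage.}
Fix an ordering of each set $\cM_{X_iY_j}$. The \emph{header} records, for each of the four pairs $(i,j)$, the position of $\ms{X_i,Y_j}$ within $\cA(\ms{X_i},\ms{Y_j})$. It takes $\sum_{i,j}\lceil\log\Lambda_{X_iY_j}\rceil$ bits, which is $o(n)$ because $\rho\le I(X_i;Y_j)$.

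Database 1 stores the header. If the first term attains the minimum defining $\alpha_1$ in \eqref{eq:store}, it also stores $\ms{X_1,X_2}$. Otherwise it stores the bin indices of $\ms{X_1}$ and $\ms{X_2}$. In either case it can compute both bin indices. In the same way, database 2 stores either $\ms{Y_1,Y_2}$ or the bin indices of $\ms{Y_1}$ and $\ms{Y_2}$.

\medskip\noindent\textit{Retrieval.}
On query $i$, database 1 sends the header and the bin index of $\ms{X_i}$. On query $j$, database 2 sends the bin index of $\ms{Y_j}$. The batch has no rival, so $(\ms{X_i},\ms{Y_j})$ is the only compatible pair with these indices, and the user finds it. The header then identifies $\ms{X_i,Y_j}$. The user applies $f_{i,j}$ coordinatewise to each pair in this multiset. Every letter of the batch lies in the support $\Omega$, so by \eqref{eq:dec} the result is the wanted message $\ms{V_k}$.

\medskip\noindent\textit{Rates.}
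By Lemma \ref{lem:count}, the total storage is at most $n(\alpha_1+\alpha_2+4\eta)+o(n)$. Each query is uniform, so the expected total download is
\[
\tfrac n2\big(\beta_1^{(1)}+\beta_1^{(2)}+\beta_2^{(1)}+\beta_2^{(2)}\big)+2n\eta+o(n).
\]
The stated bounds follow from \eqref{eq:norm}.
\end{proof}

It remains to serve all message pairs. An arbitrary relabeling of $\cG$ would not do, since the user learns only one member of the stored pair. We use translations, which can be undone on each message separately.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the partial code of Theorem \ref{thm:partial}. Identify each $\cM_{V_k}$ with a cyclic group of the same size, and let $\Gamma=\cM_{V_1}\times\cM_{V_2}$. Put
\[
\sigma=|\cG|/|\Gamma|,\qquad J=\lfloor\sigma^{-1}\ln|\Gamma|\rfloor+1 .
\]
By \eqref{eq:dense} and $\log|\Gamma|=O(n)$, we have $\log J=o(n)$.

Choose $c_1,\dots,c_J\in\Gamma$ independently and uniformly, and write $c_t=(c_{t,1},c_{t,2})$. The expected number of $w\in\Gamma$ with $w+c_t\notin\cG$ for all $t$ is
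\[
|\Gamma|(1-\sigma)^J\le|\Gamma|e^{-\sigma J}<1 .
\]
We can therefore fix $c_1,\dots,c_J$ so that every $w\in\Gamma$ has $w+c_t\in\cG$ for some $t$.

Let $L=\lfloor\min_k\log|\cM_{V_k}|\rfloor$, which is $n\lambda+o(n)$ by Lemma \ref{lem:count}. Embed $\{0,1\}^L$ in each $\cM_{V_k}$. Given $w=(w_1,w_2)$, the encoder finds the first $t$ with $w+c_t\in\cG$ and stores $w+c_t$ with the partial code. Database 1 also stores $t$ and appends it to every answer, at a cost of $o(n)$ bits. The user decodes $w_k+c_{t,k}$ and subtracts $c_{t,k}$.

This code is correct for every message pair, and it is private because it uses the queries \eqref{eq:queries}. Its storage and retrieval rates are at most
\[
\bar\alpha+2\eta/\lambda+o(1)\qquad\text{and}\qquad\bar\beta+\eta/\lambda+o(1).
\]
Given $\epsilon>0$, fix $\eta$ and then $\ell$ so that both excess terms are below $\epsilon/2$. For messages of length $L'$, pad with zeros and use $\lceil L'/L\rceil$ copies of this code, all with the same queries. The rates are multiplied by at most $1+L/L'$, so for all large $L'$ they are at most $\bar\alpha+\epsilon$ and $\bar\beta+\epsilon$.
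\end{proof}

\subsection{Specialization of the Inner Bound}

We first apply Theorem \ref{thm:main} to the distribution of Section \ref{sec:special}.

\begin{corollary}\label{cor:cap}
Let $0<p<1/2$ and $q=1/2-p$ satisfy
\begin{equation}\label{eq:cond}
h(p)+h(q)+\tfrac12h(2q)\ge2 .
\end{equation}
Then
\begin{equation}\label{eq:point}
\Big(\frac32-\frac{2h(p)-2p-1}{2h(2q)},\ \frac34\Big)\in\cR .
\end{equation}
In particular, $(1.4056,\,3/4)\in\cR$.
\end{corollary}

\begin{proof}
Use the variables \eqref{eq:binary} with $\rho=I(V_1;V_2)=1-h(2q)$, so that $\lambda=h(2q)>0$. Condition \eqref{eq:dec} holds by \eqref{eq:bindec}. By \eqref{eq:ent},
\[
I(X_i;Y_j)-\rho=h(p)+h(q)+\tfrac12h(2q)-2,
\]
so \eqref{eq:rho} follows from \eqref{eq:cond}. Choose
\[
\beta_1^{(i)}=H(X_i)-\rho=h(p)-1+\lambda,\qquad\beta_2^{(j)}=H(Y_j|X_i)=1+\tfrac\lambda2-h(p).
\]
The first inequality in \eqref{eq:sw} holds because $\rho\le I(X_i;Y_j)$, and the other two hold with equality. The four rates add up to $3\lambda$, which allows $\bar\beta=3/4$. Finally,
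\begin{align*}
\alpha_1+\alpha_2&\le H(X_1,X_2)-\rho+\beta_2^{(1)}+\beta_2^{(2)}\\
&=(2\lambda+2p-1)+(2+\lambda-2h(p))\\
&=3\lambda-(2h(p)-2p-1).
\end{align*}
Dividing by $2\lambda$ gives \eqref{eq:point}.

For $p=11/32$ and $q=5/32$, to six decimal places,
\[
h(p)=0.928362,\qquad h(q)=0.625262,\qquad h(2q)=0.896038 .
\]
The left side of \eqref{eq:cond} is $2.0016\ldots$, and the storage rate in \eqref{eq:point} is $1.40557\ldots$.
\end{proof}

For larger retrieval rates we add one more point. It has $\rho=0$, so its advantage comes only from the choice of distribution.

\begin{corollary}\label{cor:ternary}
With $\kappa=1/(3\log3)=0.2103\ldots$, we have $(\frac32-\kappa,\,1-\kappa)\in\cR$. In particular, $(1.2897,\,0.7897)\in\cR$.
\end{corollary}

\begin{proof}
Let $V_1,V_2$ be independent and uniform on $\mathbb Z_3$. Let $Y_1$ and $Y_2$ be the indicators of $V_1-V_2=1$ and $V_2-V_1=1$, respectively. Then $Y_1-Y_2=V_1-V_2$ in $\mathbb Z_3$, so we may define
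\[
X_1=V_1-Y_1=V_2-Y_2,\qquad X_2=V_1+Y_2=V_2+Y_1 .
\]
These identities give \eqref{eq:dec}. Each $X_i$ is uniform and independent of $V_1-V_2$, and $X_2-X_1$ is the indicator of $V_1\ne V_2$. Hence
\[
H(X_i)=H(Y_1,Y_2)=\log3,\qquad H(Y_j)=\log3-\tfrac23,\qquad H(X_1,X_2)=2\log3-\tfrac23 .
\]
Take $\rho=0$, $\beta_1^{(i)}=H(X_i)$ and $\beta_2^{(j)}=H(Y_j)$. Then \eqref{eq:rho} and \eqref{eq:sw} hold, and $\lambda=\log3$. The four rates add up to $4\log3-\frac43$, and $\alpha_1+\alpha_2\le3\log3-\frac23$. Substituting in \eqref{eq:norm} gives the claim.
\end{proof}

\subsection{Comparison with Known Bounds}

The general inner bound of \cite{TSC} allows alphabets of any size. An entire code with the queries \eqref{eq:queries}, including one of ours, can thus be inserted into it as a single letter. The meaningful comparison is with the rate pairs \eqref{eq:old} that were obtained from that bound. Table \ref{tab:compare} summarizes the situation at the minimum retrieval rate, and the next corollary covers the whole range.

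\begin{table}[ht]
\centering
\caption{Storage rate of single-round codes at $\bar\beta=3/4$.}\label{tab:compare}
\smallskip
\begin{tabular}{|l|c|}\hline
Optimal linear code \cite{SJmulti}&$1.5$\\
Non-linear code of \cite{TSC}&$1.4387\ldots$\\
Corollary \ref{cor:cap} with $p=11/32$&$1.4055\ldots$\\
Lower bound for all codes \cite{Tian}&$1.3333\ldots$\\\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:compare}
For every $\bar\beta\in[3/4,1)$, there is a pair $(\bar\alpha,\bar\beta)\in\cR$ whose storage rate is strictly smaller than that of every convex combination of the pairs \eqref{eq:old} with retrieval rate at most $\bar\beta$.
\end{corollary}

\begin{proof}
Let $F_c(u)=\bar\alpha_{\rm TSC}(u)+c\,\bar\beta_{\rm TSC}(u)$. For $0<u<1$, differentiation gives
\begin{align*}
F_c'(u)&=\frac14+\frac{2-c}8\log(1-u)+\frac{2+c}8\log(2-u)-\frac12\log(3-2u),\\
F_c''(u)&=\frac{c(3-2u)-2}{8(1-u)(2-u)(3-2u)\ln2}.
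\end{align*}
For $c=5/2$, we have $F_c''>0$, and $F_c'(0^+)=\frac{13}{16}-\frac12\log3$ is positive because $2^{13}>3^8$. So $F_{5/2}$ is smallest at $u=0$. For $c=3/2$, the derivative is largest at $u=5/6$, where it equals $\frac7{16}\log7-\frac54$. This is negative because $7^7<2^{20}$, so $F_{3/2}$ is smallest at $u=1$. Every convex combination of the pairs \eqref{eq:old} therefore satisfies
\begin{equation}\label{eq:lines}
\bar\alpha+\tfrac52\bar\beta\ge\bar\alpha_0+\tfrac{15}8>3.31\qquad\text{and}\qquad\bar\alpha+\tfrac32\bar\beta\ge\tfrac52 .
\end{equation}

By Corollaries \ref{cor:cap} and \ref{cor:ternary} and convexity, $\cR$ contains the segment from $(1.4056,0.75)$ to $(1.2897,0.7897)$, and the segment from the latter point to $(1,1)$. On the first segment $\bar\alpha+\frac52\bar\beta<3.29$, since this holds at both ends. On the second, $\bar\alpha+\frac32\bar\beta$ starts below $2.48$ and reaches $5/2$ only at $(1,1)$. Thus every point of the two segments with $\bar\beta<1$ violates one of the inequalities in \eqref{eq:lines}. Those inequalities have positive coefficients, so the claim follows.
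\end{proof}

\section{Conclusion}

Representing messages by multisets of sequences allows a PIR code to use correlated sources without exceeding the minimum retrieval rate. For single-round, zero-error codes with two messages and two databases, the least storage rate at $\bar\beta=3/4$ is now known to lie between $4/3$ and $1.4056$. We do not know whether either end is tight. Natural next steps are to evaluate Theorem \ref{thm:main} on larger alphabets, and to find out whether unordered codewords also help with more messages or more databases.

\end{document}
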